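# Sharp Penetration Depths in Variational Obstacle Avoidance: Steeper Potentials Can Be Less Safe

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how deeply minimizers of the variational obstacle avoidance problem enter the $R$-neighborhood of an obstacle, for the Goodman–Colombo potentials of height $\tau$ and steepness $k$. The boundary conditions are fixed. The worst case is taken over obstacles that can be avoided with tolerance $R$ at bounded cost and whose $R$-neighborhood keeps a fixed distance from the endpoints. On every complete Riemannian manifold, the depth is at most $6R/(k\log(\tau^2/k))$ once $\tau^2/k$ is large. Hence a height of order $\varepsilon^{-1/2}$ guarantees the tolerance $R-\varepsilon$, where the known criterion asks for order $\varepsilon^{-1}$. For suitable data on any manifold of dimension at least two, both bounds are sharp up to constants, the second among all potentials supported in the neighborhood. For these data in $\mathbb R^n$, $n\ge3$, the worst-case depth jumps from order $\tau^{-2}$ to order $\tau^{-3/2}$ as $k$ passes from a small to a large multiple of $\tau^2$, although the potential increases pointwise with $k$.

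## 1 Introduction

Curves of least squared covariant acceleration are a standard tool for planning motions on manifolds [3, 13]. An obstacle $P$ is usually handled by adding a repulsive potential to the action [2]. A bounded potential only discourages trajectories from approaching $P$, so one needs to know how close the minimizers come.

Goodman and Colombo [11] gave a safety guarantee for this problem. Suppose that some reference trajectory stays at distance greater than $R$ from $P$, and write $d_P$ for the distance to $P$. They consider the potentials

$$
V^k_{\tau,P}=\begin{cases} e\tau\exp\left(-\dfrac1{1-(d_P/R)^{2k}}\right) & d_P<R,\\ 0&\text{else.}\end{cases}
$$

These increase with $k$ towards a plateau of height $\tau$. For $\tau$ and $k$ large, all minimizers avoid $P$ with tolerance $R-\varepsilon$. The criterion behind this [11, Proposition 2 and Section 5.2] is uniform in the obstacle and asks for a height of order $\varepsilon^{-1}$. It combines a bound on the action with a bound on the speed.

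Estimates of the same kind appear for multi-agent systems [10], confined elastic curves [1] and trajectory optimization [6]. Later work treats local minimality [8] and safety for geodesics of penalty metrics [9]. Exact penalization of state constraints is available under additional hypotheses such as constraint qualifications [5], which fail at narrow passages. We know of no earlier work that determines how safety depends on both $\tau$ and $k$.

We prove three results. In each, the boundary conditions, a bound on the action of the reference trajectory, and a positive gap between the endpoints and the $R$-neighborhood of $P$ are fixed.

1. On any complete manifold, if $\tau^2/k$ is large, minimizers enter the $R$-neighborhood of $P$ by at most $6R/(k\log(\tau^2/k))$. In particular, a height of order $\varepsilon^{-1/2}$ suffices (Theorem 4.2). No regularity of $P$ is needed.
2. For suitable data on any manifold of dimension at least two, this depth is attained up to a factor of $12$. Moreover, no potential supported in the $R$-neighborhood, whatever its shape, improves the order $\varepsilon^{-1/2}$ in the worst case (Theorem 5.1 and Corollary 5.4).
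3. For these data in $\mathbb R^n$ with $n\geq 3$, the worst-case depth has order $\tau^{-3/2}$ when $\tau$ and $k/\tau^2$ are large (Theorem 5.3 and Corollary 5.4). On a single obstacle and at a fixed height, raising $k$ can multiply the depth by a factor of order at least $\sqrt\tau$.

The third result shows that the first cannot follow from a criterion that only bounds the potential from below near the obstacle. Its proof is a regularity argument. Comparing a minimizer with its own translates or averages is a classical device [7, 14], and we choose the cutoff by De Giorgi's slicing argument. The difficulty here is that a bounded potential has a strongly concave shoulder, so averaging can raise it. We therefore replace the high excursions of the curve by chords before averaging.

## 2 Preliminaries on Riemannian Geometry

Let $Q$ be a complete connected Riemannian manifold of dimension $n$. Let $\Omega$ be the space of $H^2$ curves $q:[0,T]\to Q$ with prescribed positions $q_0,q_T$ and velocities $v_0,v_T$ at the endpoints. Fix also $R,m,c>0$. We call all of these the *data*. The letter $C$ denotes positive constants that depend only on the data and may change from line to line.

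If $q\in\Omega$ and $\int_0^T\|\frac D{dt}\dot q\|^2\le c+1$, then

$$\|\dot q\|\le v:=\|v_0\|+\sqrt{(c+1)T},$$

so $q$ stays in the compact ball $\mathcal K=\overline{B}_{vT}(q_0)$. By a *chart* we mean a normal coordinate ball of a fixed small radius $\delta_0$ centered in $\mathcal K$. In a chart the metric is $\delta_{ij}+O(|x|^2)$ and the Christoffel symbols are $O(|x|)$. Hence a curve $x$ with $|\dot x|\le C$ satisfies

$$
|\ddot x|\le 2\Big\|\frac D{dt}\dot x\Big\|+C,\qquad \left|\Big\|\frac D{dt}\dot x\Big\|^2-|\ddot x|^2\right|\le C|x|\,(1+|\ddot x|^2). \tag{1}
$$

We need the standard semiconcavity of distance functions (see [12]), with a constant independent of the set.

**Lemma 2.1.** *Let $P\subset Q$ be non-empty, and let $y$ be a point of a chart with $d_P(y)\ge R/4$. There is a vector $a$ with $|a|\le C$ such that, for all $y'$ in the chart,*

$$d_P(y')\le d_P(y)+a\cdot(y'-y)+C|y'-y|^2 .$$

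*Proof:* Fix $\delta_1\le R/4$ much smaller than the injectivity radius near $\mathcal K$, and take $\delta_0\le\delta_1/4$. Let $p$ lie at distance $\delta_1$ from $y$ on a shortest geodesic to $\overline P$. Then $d_P\le d_P(y)-\delta_1+d(p,\cdot)$, with equality at $y$. On the chart, $d(p,\cdot)$ takes values in $[\delta_1/2,3\delta_1/2]$, so it is smooth with uniformly bounded first and second derivatives. Apply Taylor's formula. $\square$

## 3 The Variational Problem and the Penetration Depth

For a continuous potential $V\ge0$, put

$$
J(q)=\int_0^T\mathcal L\,dt,\qquad \mathcal L=\Big\|\frac D{dt}\dot q\Big\|^2+V(q).
$$

This is twice the functional of [11]. It attains its minimum on $\Omega$ by [11, Theorem 4.2], whose proof uses only the continuity and non-negativity of $V$. Throughout, "minimizer" means global minimizer.

A non-empty obstacle $P\subset Q$ is *admissible* if

- $d_P(q_0)\ge R+m$ and $d_P(q_T)\ge R+m$, and
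- some $q\in\Omega$ satisfies $d_P(q(t))>R$ for all $t$, and $\int_0^T\|\frac D{dt}\dot q\|^2\le c$.

Any obstacle with a reference trajectory is admissible for some $m$ and $c$. If $P$ is admissible and $V$ vanishes where $d_P\ge R$, then $\min J\le c$. The *penetration depth* of a curve is

$$\Delta_P(q)=\max_t\big(R-d_P(q(t))\big)_+ .$$

Thus $q$ avoids $P$ with tolerance $R-\varepsilon$ when $\Delta_P(q)<\varepsilon$.

**Worst-case depth problem:** Determine the supremum $\mathcal D(\tau,k)$ of $\Delta_P(q)$ over all admissible $P$ and all minimizers $q$ for $V=V^k_{\tau,P}$.

Write $V^k_{\tau,P}=\tau\,\psi(d_P)^2$. Here $\psi=0$ on $[R,\infty)$, while on $[0,R)$

$$
\psi=\exp\Big(\frac12-\frac1{2\zeta}\Big),\qquad \zeta(d)=1-(d/R)^{2k}.
$$

We will use the elementary bounds

$$
1-e^{-2k(R-d)/R}\le\zeta(d)\le 2k(R-d)/R. \tag{2}
$$

**Lemma 3.1.** *The function $\psi$ is non-increasing and $(4k/R)$-Lipschitz. It is convex on the half-line where $\psi\le e^{-7/2}$. Also, $\psi^2\ge\frac12$ on $[0,R-\frac R{2k}]$.*

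*Proof:* We have $d\psi/d\zeta=\psi/(2\zeta^2)\le8e^{-3/2}<2$ and $-2k/R\le\zeta'\le0$. Since $\zeta''\ge-\zeta'^2/(1-\zeta)$,

$$
\psi''\ge\frac{\psi\,\zeta'^2}{4\zeta^4}\Big(1-4\zeta-\frac{2\zeta^2}{1-\zeta}\Big).
$$

This is positive for $0<\zeta\le\frac18$, and $\psi$ is smooth across $d=R$. The last claim follows because $\zeta\ge1-e^{-1}$ there, by (2). $\square$

The next lemma is a routine Sobolev refinement of the argument of [10, 11]. It bounds the depth of an excursion by the action spent on it.

**Lemma 3.2.** *Let $P$ be admissible and $R/2\le r^*\le R$. Suppose that $V\ge V^*$ where $d_P<r^*$, with $V^*$ sufficiently large in terms of the data, and that $J(q)\le c+1$. If $L$ is a component of $\{t:d_P(q(t))<r^*\}$ and $S=\int_L\mathcal L$, then*

$$d_P(q(t))\ge r^*-CS^2(V^*)^{-3/2}\qquad\text{for } t\in L.$$

*Proof:* The length $s$ of $L$ is at most $S/V^*$, and $d_P(q)=r^*$ at both endpoints of $L$. Fix $t\in L$. For large $V^*$ we have $d_P(q(t))\ge R/4$, and $q|_L$ is a curve $x$ in the chart centered at $q(t)$.

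Let $\mu$ be the probability measure on the endpoints of $L$ with mean $t$. By (1),

$$\Big|\int x\,d\mu-x(t)\Big|\le s\int_L|\ddot x|\le C(s^{3/2}S^{1/2}+s^2).$$

Integrating Lemma 2.1 against $\mu$ gives $r^*\le d_P(q(t))+C(s^{3/2}S^{1/2}+s^2)$. Now use $s\le S/V^*$. $\square$

In particular, if $V\ge V^k_{\tau,P}$, $\tau$ is large and $J(q)\le c+1$, then

$$
\Delta_P(q)\le\frac R{2k}+C\tau^{-3/2}. \tag{3}
$$

## 4 Safety at the Optimal Height

To improve on (3), we show that when $\tau^2/k$ is large, a minimizer spends almost no action on deep excursions.

### 4.1 A Smoothing Lemma

In this subsection $\|\cdot\|$ is the $L^2$ norm and $|A|$ is the Lebesgue measure of a set $A$.

**Lemma 4.1.** *For every $M\ge1$ there are $b_0,C_0>0$ with the following property. Let $I=[-4,4]$ and $x\in H^2(I;\mathbb R^n)$, and let $w\ge0$ be continuous on the convex hull $\mathcal H$ of $x(I)$. Let $\Theta>0$ and $\eta\ge0$, and put*

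$$f=w\circ x,\qquad F=(\ddot x,f),\qquad E=\{t\in I: f(t)>\Theta\}.$$

*Suppose that:*

*(a) $\|F\|^2\le M$.*

*(b) Every probability measure $\mu$ on $I$, with support of diameter $\delta$, satisfies*

$$w\Big(\int x\,d\mu\Big)\le M\max_{\operatorname{supp}\mu}f+M\delta^2 .$$

*If $\mu(E)=0$, it also satisfies*

$$w\Big(\int x\,d\mu\Big)\le\int f\,d\mu+M\delta^2 .$$

*(c) $\|F\|^2\le\|\ddot z\|^2+\|w(z)\|^2+\eta$ for every $H^2$ curve $z:I\to\mathcal H$ that agrees with $x$ outside $[-3,3]$.*

*Let $0<b\le b_0$ satisfy $|E|\le b$, and define $G(L)=\sup\{\int_A|F|^2: A\subset L,\ |A|\le b\}$. Then*

$$G([-1,1])\le\tfrac18G(I)+C_0(b+\eta).$$

*Proof:* Write $G=G(I)$ and extend $F$ by zero. Let $K\ge4$ be a power of two, to be chosen at the end, and put $b_0=K^{-2}$. In this proof $C$ depends only on $M$, and in particular not on $K$.

*Step 1: the competitor.* Divide each of $[-3,-2]$ and $[2,3]$ into $K$ equal intervals. Since $\int_E|F|^2\le G$, we can choose one on each side so that their union $Z$ satisfies

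$$\int_{E\cap Z}|F|^2\le G/K.$$

Take a smooth $\phi$ with values in $[0,1]$ that equals $1$ between these two intervals and $0$ beyond them. By squaring a standard cutoff, we may assume $\dot\phi^2\le CK^2\phi$ and $|\ddot\phi|\le CK^2$.

Let $\rho$ be a smooth even probability density, positive exactly on $(-1,1)$ and non-increasing on $[0,1]$. For $Kb\le h\le1/K$, put $\rho_h(t)=h^{-1}\rho(t/h)$.

The components of $E$ that meet $[-\frac72,\frac72]$ have their endpoints in the interior of $I$, and $f=\Theta$ at these endpoints. Replace $x$ by its affine interpolant on each such component, and call the result $\bar x$. On such a component, $\xi=\bar x-x$ is bounded by $b\int_E|\ddot x|\le b^{3/2}G^{1/2}$. Hence

$$\|\xi\|_{L^1}\le b^{5/2}G^{1/2}. \tag{4}$$

Our competitor in (c) is

$$z=(1-\phi)x+\phi\,(\rho_h*\bar x).$$

*Step 2: the gain from averaging.* Define $\Pi F=(1-\phi)F+\phi\,(\rho_h*F)$, and put

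$$
\operatorname{Var}_h=\rho_h*|F|^2-|\rho_h*F|^2,\qquad \omega(h)^2=\int\phi\operatorname{Var}_h\le M .
$$

By convexity,

$$|\Pi F|^2\le(1-\phi)|F|^2+\phi\,(\rho_h*|F|^2)-\phi\operatorname{Var}_h.$$

Since $\rho$ is even, $|\rho_h*\phi-\phi|\le CK^2h^2$. Integrating, we obtain

$$\|\Pi F\|^2\le\|F\|^2-\omega(h)^2+CK^2h^2. \tag{5}$$

*Step 3: the potential term.* For $|t|\le\frac72$, we can write $\bar x(t)=\int x\,d\mu$ with a probability measure $\mu$ on $[t-b,t+b]\setminus E$ such that $\int f\,d\mu\le f(t)$. Average these measures. For $|t|\le 3$, this represents $\rho_h*\bar x(t)$ by a measure on $[t-2h,t+2h]\setminus E$ whose $f$-average is at most $\rho_h*f(t)$.

If $t\notin E\cap Z$, then $\phi(t)\in\{0,1\}$ or $t\notin E$. The second inequality in (b) then gives $w(z(t))\le\Pi f(t)+16Mh^2$. If $t\in E\cap Z$, the first gives $w(z(t))\le Mf(t)+16Mh^2$. Therefore

$$\|w(z)\|^2\le\|\Pi f\|^2+C(h^2+G/K). \tag{6}$$

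*Step 4: the acceleration term.* Put $u=\rho_h*x-x$ and $\tilde\xi=\phi\,(\rho_h*\xi)$. Then

$$\ddot z=\Pi\ddot x+y+\tilde\xi'',\qquad y=2\dot\phi\dot u+\ddot\phi u .$$

Taylor's formula gives $\|u\|_{L^2(-3,3)}\le Ch^2$. Moreover,

$$\dot u(t)=\int\kappa_h(r)\,\ddot x(t+r)\,dr,\qquad \kappa_h(r)=\operatorname{sgn}(r)\int_{|r|}^\infty\rho_h .$$

The kernel $\kappa_h$ is odd and $|\kappa_h|\le h\rho_h$. Subtracting $\rho_h*\ddot x(t)$ under the integral therefore gives $|\dot u|\le h\operatorname{Var}_h^{1/2}$. Thus

$$\|y\|\le C(Kh\,\omega(h)+K^2h^2).$$

Since $Kh\le1$, we have $|\tilde\xi''(t)|\le Ch^{-3}\int_{t-h}^{t+h}|\xi|$. By Young's inequality and (4),

$$\|\tilde\xi''\|^2\le C(b/h)^5G.$$

An interval of length $4h$ splits into at most $5h/b$ pieces of length at most $b$, and $\int|F|\le\sqrt{bG}$ on each piece. Consequently

$$
\int|\Pi\ddot x|\,|\tilde\xi''|\le Ch^{-3}\|\xi\|_{L^1}\sup_r\int_{r-2h}^{r+2h}|F|\le C(b/h)^2G .
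$$

All three summands of $\ddot z$ have norm at most $C$, and $b/h\le1/K$. We conclude that

$$\|\ddot z\|^2\le\|\Pi\ddot x\|^2+C\big(Kh\,\omega(h)+K^2h^2+G/K\big). \tag{7}$$

Insert (5), (6) and (7) into (c), and absorb the term $Kh\,\omega(h)$. With $\beta^2=G/K+\eta$, this yields

$$\omega(h)\le C(Kh+\beta)\qquad\text{for }Kb\le h\le1/K. \tag{8}$$

*Step 5: summation over scales.* Let $h$ range over the powers of two in $[Kb,1/K]$. The smallest of them, $h_*$, is less than $2Kb$. Partition $[-1,1]$ into intervals of length $h/2$, and let $F^h$ equal the mean of $F$ on each.

For $t$ in one such interval $L$, we have $\operatorname{Var}_h(t)\ge h^{-1}\rho(\frac12)\int_L|F-F^h|^2$. Hence, with norms taken on $[-1,1]$,

$$
\|F-F^h\|\le C\omega(h),\qquad\|F^{h/2}-F^h\|_{L^\infty}\le Ch^{-1/2}\omega(h).
$$

Also $\|F^{1/K}\|_{L^\infty}\le C\sqrt K$. For $A\subset[-1,1]$ with $|A|\le b$, telescoping and (8) give

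$$
\|F\|_{L^2(A)}\le C\omega(h_*)+C\sqrt b\,\Big(\sqrt K+\sum_hh^{-1/2}\omega(h)\Big)\le C\big(K^2b+\sqrt{Kb}+\beta\big).
$$

Since $K^2b\le1$, it follows that $G([-1,1])\le C(K^2b+G/K+\eta)$. Choose $K\ge8C$. $\square$

### 4.2 The Safety Guarantee

We allow finite sums of potentials, as in [11, Proposition 3], and approximate minimizers.

**Theorem 4.2.** *Given the data and $N\in\mathbb N$, there is $C$ such that the following holds. Let $P=P_1\cup\dots\cup P_N$ be admissible, with each $P_i$ non-empty. Let $V=\sum_iV^k_{\tau,P_i}$, where $k\in\mathbb N$ and $\tau^2\ge Ck$. Then every minimizer of $J$ satisfies*

$$\Delta_P(q)\le\frac{6R}{k\log(\tau^2/k)} .$$

*Moreover, if $0\le\eta\le1$, every $q\in\Omega$ with $J(q)\le\min J+\eta$ satisfies*

$$\Delta_P(q)\le R/k+C\eta^2\tau^{-3/2}.$$

*Proof:* Constants may now depend on $N$. Let $J(q)\le\min J+\eta$, and put

$$
\lambda=\tau^2/k,\qquad\sigma=(\tau k^2)^{-1/5},\qquad\Theta=\lambda^{1/10},\qquad V^*=\Theta^2/\sigma=\tau\lambda^{-1/5}.
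$$

When $\lambda$ is large, so are $\tau$, $1/\sigma$, $\Theta$ and $V^*$. In particular, $d_P(q)\ge R/3$ by (3). Define

$$
E=\{t:V(q(t))>V^*\},\qquad W_t=[t-4\sigma,t+4\sigma],\qquad b=\sigma^{-1}\sup_t|E\cap W_t| .
$$

Since $|E|\le(c+1)\sigma/\Theta^2$, the number $b$ is small. We claim that

$$\int_{E\cap W_t}\mathcal L\le C(\eta+\sigma)\qquad\text{for all }t. \tag{9}$$

To prove this we may assume $b>0$.

*Step 1: one window.* Let $W_{t_0}\subset[0,T]$. In the chart centered at $q(t_0)$, set

$$x(t)=\sigma^{-3/2}q(t_0+\sigma t),\qquad w(y)=\big(\sigma V(\sigma^{3/2}y)\big)^{1/2}.$$

This rescaling preserves the Euclidean action and carries $E$ to $\{f>\Theta\}$. We check the hypotheses of Lemma 4.1, with $M$ depending only on the data and $N$. Condition (a) follows from (1).

For (b), let $\mu$ have support of diameter $\delta$. Let $\bar q$ be the coordinate barycenter of the corresponding points of $q$, and let $\bar d_i$ be the mean of $d_{P_i}$ over these points. They lie within $C\sigma\delta$ of $\bar q$, so $d_{P_i}(\bar q)\ge R/4$. Integrating Lemma 2.1 gives $d_{P_i}(\bar q)\ge\bar d_i-C\sigma^2\delta^2$. By Lemma 3.1 and the identity $\sqrt{\sigma\tau}\,k\sigma^2=1$,

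$$\sqrt{\sigma\tau}\,\psi(d_{P_i}(\bar q))\le\sqrt{\sigma\tau}\,\psi(\bar d_i)+C\delta^2 .$$

By monotonicity, $\psi(\bar d_i)$ is at most the maximum of $\psi(d_{P_i})$ over these points. If $\mu$ gives no mass to $E$, then $\psi(d_{P_i})\le\lambda^{-1/10}\le e^{-7/2}$ on its support. Jensen's inequality then bounds $\psi(\bar d_i)$ by the mean of $\psi(d_{P_i})$. Taking the Euclidean norm over $i$ proves both parts of (b).

For (c), it suffices to consider competitors with $\|\ddot z\|_{L^2}^2\le M$. In the original variables, such a curve stays within $C\sigma$ of the origin and has speed at most $C$. By (1), its Euclidean and Riemannian actions on the window differ by at most $C\sigma$. The same is true of $q$, on every measurable subset of the window. So (c) holds with $\eta+C\sigma$ in place of $\eta$.

*Step 2: iteration.* Let $\mathcal G(t)$ be the supremum of $\int_A\mathcal L$ over $A\subset[t-\sigma,t+\sigma]\cap[0,T]$ with $|A|\le b\sigma$. Four intervals of length $2\sigma$ cover $W_t$. Thus, whenever $W_t\subset[0,T]$, Lemma 4.1 gives

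$$\mathcal G(t)\le\tfrac12\sup_{|t'-t|\le3\sigma}\mathcal G(t')+C(b+\eta+\sigma).$$

By admissibility, $E\subset[m/v,T-m/v]$. Starting within $7\sigma$ of $E$, we may therefore iterate this inequality $j=\lfloor m/(4v\sigma)\rfloor$ times. The remainder is at most $2^{-j}(c+1)\le C\sigma$. It follows that

$$\Theta^2b\le\sup_t\int_{E\cap W_t}\mathcal L\le C(b+\eta+\sigma).$$

For large $\Theta$ this forces $b\le\eta+\sigma$, which proves (9).

*Step 3: the depth.* Define $r^*$ by $\tau\psi(r^*)^2=V^*$. Then $\zeta(r^*)=(1+\frac15\log\lambda)^{-1}\le\frac12$, so (2) gives

$$R-r^*\le\frac{R\,\zeta(r^*)}k\le\frac{5R}{k\log\lambda}.$$

Every component of $\{d_P(q)<r^*\}$ lies in $E$. Since $|E|\le\sigma$, it also lies in a single window. For $\eta=0$, Lemma 3.2 and (9) show that $q$ passes the level $r^*$ by at most

$$C\sigma^2(V^*)^{-3/2}=C\tau^{-13/10}k^{-11/10}\le\frac C{k\tau}\le\frac R{k\log\lambda}.$$

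The last step uses $\tau\ge\sqrt\lambda$. This proves the first assertion.

For the second, apply Lemma 3.2 at the level $R-\frac R{2k}$, below which $V\ge\tau/2>V^*$. Together with (9), it gives

$$\Delta_P(q)\le\frac R{2k}+C(\eta+\sigma)^2\tau^{-3/2}\le \frac Rk+C\eta^2\tau^{-3/2}.\qquad\square$$

**Remark 1.** Take $k=\lceil2R/\varepsilon\rceil$ and let $\tau$ be a large multiple of $\varepsilon^{-1/2}$. Then the tolerance $R-\varepsilon$ holds for every curve whose action is within $\varepsilon^{1/8}$ of the minimum, provided $\varepsilon$ is small. So the guarantee survives when $V$, which in general is only Lipschitz, is replaced by a sufficiently close uniform smooth approximation.

## 5 Obstacles That Force Penetration

Let $n\ge2$ and $o\in Q$. Choose $R$ so small that $B_{5R}(o)$ is a normal ball on which $d(p,\cdot)^2$ is smooth, with Hessian at least the metric, for every $p$ in the ball. In $\mathbb R^n$ we take $o=0$ and $R=1$.

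Shift the time interval to $[-4R,4R]$. Take the boundary conditions of the unit-speed geodesic $\gamma$ given in normal coordinates by $\gamma(t)=te_1$. The shell $3R<|x|<5R$ is connected, so some smooth curve in $\Omega$ avoids $\overline B_{3R}(o)$. Let $c$ be its total squared acceleration, and let $m=R$.

We call these the *standard data*. For them, every non-empty $P\subset\overline B_{2R}(o)$ is admissible, with the same reference trajectory.

### 5.1 A Ring

**Theorem 5.1.** *For the standard data there is $\kappa>0$ with the following property. For $0<\varepsilon\le R/2$, let*

$$P=\exp_o\{a\in T_oQ: a\perp\dot\gamma(0),\ \|a\|=R-\varepsilon\}.$$

*Let $V\ge0$ be any continuous potential that vanishes where $d_P\ge R$ and is at most $\kappa\varepsilon^{-1/2}$ where $d_P\ge R-\varepsilon$. Then every minimizer of $J$ satisfies $\Delta_P(q)\ge\varepsilon$.*

*Proof:* For $p\in P$, the function $d(p,\gamma(t))^2$ has derivative zero at $t=0$ and second derivative at least $1$. Hence $d_P(\gamma(t))^2\ge(R-\varepsilon)^2+t^2/2$. Thus $V(\gamma(t))$ is at most $\kappa\varepsilon^{-1/2}$ and vanishes for $t^2\ge4R\varepsilon$. This gives $\min J\le J(\gamma)\le4\kappa\sqrt R$.

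For small $\kappa$, Gronwall's inequality shows that every minimizer satisfies $|q(t)-te_1|\le R/2$ in normal coordinates. So it crosses the hyperplane $e_1^\perp$ at a point of norm at most $R/2$. A radial geodesic of length at most $R-\varepsilon$ joins that point to $P$. $\square$

### 5.2 A Broken Channel

The second example uses the familiar fact that the complement of a union of unit balls need not have positive reach (see [4]). In dimension at least three, a unit ball can meet a plane in an arbitrarily small disc. Points of this disc lie only slightly inside the ball, but a very steep potential charges them its full height. We use such discs to prevent a minimizer from rounding a corner. It then bulges much deeper into a ball on the outside of the corner.

Let $Q=\mathbb R^n$ with $n\ge3$, and write points as $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$. Put

$$\alpha=10^{-4},\qquad s=\alpha/\tau,\qquad\theta=\tfrac12\sqrt{\alpha s},$$

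and define

$$
\Gamma=\{(x,-\theta|x|,0):|x|\ge s\},\qquad P_\tau=\{p:|p|\le2,\ \operatorname{dist}(p,\Gamma)\ge1\}.
$$

The potentials $V^k_{\tau,P_\tau}$ vanish on the two rays $\Gamma$, and also wherever $|x|\ge3$. The convex hull of $\Gamma$ is

$$H=\{y\le-\theta\max(|x|,s),\ z=0\}.$$

**Lemma 5.2.** *Let $0<\delta<1$, and let $\tau$ be large in terms of $\delta$. Let $q=(sX,\theta sY,z)$ satisfy $|q|\le\frac12$.*

1. *If $q\notin H$, then $d_{P_\tau}(q)\le1-\operatorname{dist}(q,H)$.*
2. *Suppose that $\delta\le|X|\le1/\delta$, and that either $Y\ge-\max(|X|,1)+\delta$ or $Y\le-|X|-\delta$. Then $d_{P_\tau}(q)^2\le1-\delta^2s^2$.*

*Proof:* For the first claim, follow the ray from the nearest point of $H$ through $q$, up to the point $p$ at distance $1$ from $H$. Then $|p-q|=1-\operatorname{dist}(q,H)$, and $p\in P_\tau$.

In the first case of the second claim, $\operatorname{dist}(q,H)\ge\delta\theta s/2$. This suffices, because $s/\theta\to0$ as $\tau\to\infty$.

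In the second case, put $a=s|X|$. The planar disc with center $(0,-\theta a-a/\theta)$ and radius $\varrho=(a^2+a^2/\theta^2)^{1/2}$ is inscribed in the wedge $\{y\le-\theta|x|\}$. For large $\tau$ we have $\varrho\le\frac12$. The squared distance from its center to the point $(sX,-\theta a-\delta\theta s)$ is

$$\varrho^2-2a\delta s+\delta^2\theta^2s^2\le\varrho^2-\delta^2s^2 .$$

Translate the disc downwards until this point becomes $(sX,\theta sY)$, and let $\bar p$ be the new center. The disc stays in the wedge, so its interior misses $\Gamma$.

Choose a unit vector $\hat z\in\mathbb R^{n-2}$ with $z=|z|\hat z$, and put $p=(\bar p,\sqrt{1-\varrho^2}\,\hat z)$. Then $\operatorname{dist}(p,\Gamma)\ge1$, and

$$|q-p|^2\le\varrho^2-\delta^2s^2+\big(\sqrt{1-\varrho^2}-|z|\big)^2\le1-\delta^2s^2 .$$

In particular $|p|\le2$, so $p\in P_\tau$. $\square$

**Theorem 5.3.** *For the standard data in $\mathbb R^n$, $n\ge3$, there is $C$ such that, if $\tau\ge C$ and $k\ge C\tau^2$, every minimizer for $V=V^k_{\tau,P_\tau}$ satisfies*

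$$\Delta_{P_\tau}(q)\ge\frac{\theta s}4=\frac{\alpha^2}8\,\tau^{-3/2}.$$

*Proof:* Otherwise there are minimizers $q_j=(x_j,y_j,z_j)$ violating the bound, with $\tau_j\to\infty$ and $k_js_j^2\to\infty$. We mostly omit the index $j$ and pass to subsequences freely.

*Step 1: comparison curves.* Join the two rays by a parabola:

$$
Y_0(X)=\begin{cases}-\frac12(1+X^2)&|X|\le1,\\-|X|&|X|\ge1.\end{cases}
$$

Fix a smooth $\chi$ supported in $(-4,4)$ and equal to $1$ on $[-3,3]$. If $x$ is the first coordinate of a curve in $\Omega$, then

$$\hat q=\big(x,\ \chi(x)\,\theta s\,Y_0(x/s),\ 0\big)$$

belongs to $\Omega$, and $V(\hat q)=0$ unless $|x|<s$. The choice $x(t)=t$ gives

$$\min J\le2\theta^2/s+2\tau s+o(1)=\tfrac52\alpha+o(1)\le3\alpha .$$

Hence the minimizer satisfies $|\dot q-e_1|\le\sqrt{24\alpha}<\frac1{20}$ and $|q(t)-te_1|\le\frac25$.

Let $t_0$ be the unique time with $x(t_0)=0$. Then $|t_0|\le\frac25$ and $|q(t_0)|\le\frac25$. We may assume that $\dot x(t_0)\to\nu\in[\frac{19}{20},\frac{21}{20}]$. Set

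$$
X_j(u)=\frac{x(t_0+su)}s,\qquad Y_j(u)=\frac{y(t_0+su)}{\theta s},\qquad U_j(u)=\frac{V(q(t_0+su))}\tau .
$$

Their domains exhaust $\mathbb R$. Since $\ddot x$ is bounded in $L^2$, we have $X_j(u)\to\nu u$ in $C^1_{\rm loc}$.

Now compare $q$ with the curve $\hat q$ built from its own first coordinate. The terms $\int\ddot x^2$ cancel. The second coordinate of $\hat q$ has acceleration $-(\theta/s)\dot x^2\,\mathbf 1_{\{|x|<s\}}$, up to an error $O(\theta)$ in $L^2$. Dividing by $\alpha$, we obtain

$$
\frac14\int (Y_j'')^2\,du+\int U_j\,du\le\frac{\nu^3}2+\frac2\nu+o(1). \tag{10}
$$

*Step 2: the limit problem.* Let $\Gamma_0=\{(X,-|X|):|X|\ge1\}$. Every point outside $\Gamma_0$ satisfies $Y>-\max(|X|,1)$ or $Y<-|X|$.

Let $u\neq0$. Suppose that $(X_j(u),Y_j(u))$ converges to a point outside $\Gamma_0$, or that $|Y_j(u)|\to\infty$. By Lemma 5.2, for some $\delta>0$ and all large $j$,

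$$d_{P_\tau}(q(t_0+su))^{2k}\le e^{-\delta^2ks^2}\longrightarrow0.$$

So $U_j(u)\to1$.

By (10), $Y_j(u)=Y_j(0)+uY_j'(0)+O(|u|^{3/2})$. If $(Y_j(0),Y_j'(0))$ were unbounded, then along a subsequence $|Y_j(u)|\to\infty$ for all but at most one $u$. Fatou's lemma would then contradict (10). Thus $Y_j$ converges to some $Y$, weakly in $H^2_{\rm loc}$ and strongly in $C^1_{\rm loc}$. Lower semicontinuity and Fatou's lemma give

$$
\frac14\int_{\mathbb R}(Y'')^2+\big|\{u:(\nu u,Y(u))\notin\Gamma_0\}\big|\le\frac{\nu^3}2+\frac2\nu. \tag{11}
$$

*Step 3: the limit is the parabola.* At almost every $u$ with $(\nu u,Y(u))\in\Gamma_0$, we have $Y'(u)=-\nu\operatorname{sgn}u$. The points satisfying both conditions form a closed set. By (11), this set meets both $[1/\nu,\infty)$ and $(-\infty,-1/\nu]$. Let $u_+$ and $u_-$ be its points nearest to $0$ on these two sides, and put $L=u_+-u_-\ge2/\nu$.

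The curve is outside $\Gamma_0$ for almost every $u\in(u_-,u_+)$, and $\int_{u_-}^{u_+}Y''=-2\nu$. By the Cauchy–Schwarz inequality, the left side of (11) is at least $\nu^2/L+L$. This function is strictly increasing for $L\ge2/\nu$, because $2/\nu>\nu$. At $L=2/\nu$ it equals the right side of (11).

Hence $u_\pm=\pm1/\nu$, and $Y''=-\nu^2$ between these points. Since $Y(u_\pm)=-1$, we get $Y(0)=-\frac12$. Finally, the first part of Lemma 5.2 gives

$$
\Delta_{P_\tau}(q)\ge\operatorname{dist}(q(t_0),H)\ge y(t_0)+\theta s=\big(\tfrac12+o(1)\big)\theta s,
$$

a contradiction. $\square$

### 5.3 The Worst-Case Depth

**Corollary 5.4.** *For the standard data on a manifold of dimension $n\ge2$, there is $C$ such that the following hold.*

*(i) If $\tau^2\ge Ck$, then*

$$\frac R{2k\log(\tau^2/k)}\le\mathcal D(\tau,k)\le\frac{6R}{k\log(\tau^2/k)} .$$

*(ii) If $Q=\mathbb R^n$ with $n\ge3$, $\tau\ge C$ and $k\ge C\tau^2$, then*

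$$C^{-1}\tau^{-3/2}\le\mathcal D(\tau,k)\le C\tau^{-3/2}.$$

*(iii) For $0<\varepsilon\le R/2$, every admissible $P$ has a continuous potential $0\le V\le C\varepsilon^{-1/2}$, vanishing where $d_P\ge R$, all of whose minimizers satisfy $\Delta_P<\varepsilon$. This is false with $C^{-1}$ in place of $C$.*

*Proof:* The upper bound in (i) is Theorem 4.2. For the lower bound, put $\lambda=\tau^2/k$ and $\varepsilon=R/(2k\log\lambda)$. Where $d_P\ge R-\varepsilon$, inequality (2) gives

$$V^k_{\tau,P}\le e\tau/\lambda=e\sqrt{k/\lambda}.$$

For large $\lambda$ this is at most $\kappa\varepsilon^{-1/2}$, so Theorem 5.1 applies.

Part (ii) combines (3) with Theorem 5.3. For (iii), use Theorem 4.2 with $k=\lceil2R/\varepsilon\rceil$ and $\tau$ a large multiple of $\sqrt k$, and use Theorem 5.1 for the converse. $\square$

**Remark 2.** The jump between (i) and (ii) occurs on a single obstacle. On $P_\tau$, all minimizers have depth $O(\tau^{-2})$ when $k=\lfloor\tau^2/C\rfloor$. All have depth at least $\alpha^2\tau^{-3/2}/8$ when $k\ge C\tau^2$, although this second potential is pointwise at least as large. This is consistent with [11, Corollary 2], where the obstacle and the tolerance are fixed before $\tau$ is chosen.

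## 6 Conclusions and Future Work

For fixed data, a height of order $\varepsilon^{-1/2}$ guarantees the tolerance $R-\varepsilon$ for all admissible obstacles, and for the standard data no smaller order does. The potentials of [11] reach this order when $k$ is a small multiple of $\tau^2$. In $\mathbb R^n$ with $n\ge3$, they lose it when $k$ is a large multiple of $\tau^2$.

These are worst-case statements about global minimizers. The obstacles in Section 5 depend on the parameters, and the constants depend on the endpoint gap $m$. We have not determined the depth inside the window $\tau^2/C<k<C\tau^2$. The proof of Theorem 5.3 also needs a third dimension, and we do not know whether a similar jump occurs on surfaces.
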